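\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tc}[1]{#1_{\mathrm{tc}}}
\newcommand{\ind}{\mathbf{IND}}
\newcommand{\func}{\mathbf{Func}}
\newcommand{\dn}{\mathit{down}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\Atree}{A_{\mathrm{tree}}}
\newcommand{\Pfin}{\Phi_{\mathrm{fin}}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\rk}{\operatorname{rk}}
\renewcommand{\phi}{\varphi}

\title{Completeness of Induction for Reachability on Trees\\ and on Enumerated Structures of Bounded Clique-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lev-Ami, Immerman, Reps, Sagiv, Srivastava and Yorsh axiomatized reachability in first-order logic by an unfolding scheme and an induction scheme. They proved the schemes complete for words and conjectured that they are complete for trees. This paper proves the conjecture, for finite and infinite rooted trees with arbitrary branching.

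The main result goes beyond trees. Suppose that a sentence of monadic transitive-closure logic, over unary and binary symbols, defines a class of finite or infinite structures of bounded clique-width. Then the theory of the class follows from that sentence, the two schemes, and two further axioms. One axiom says that any $3k+1$ points can be divided evenly by a cut of rank at most $k$, for a suitable $k$. The other says that an auxiliary successor relation enumerates the universe. Here the schemes are applied to all definable binary relations. We show that applying them only to the given relations does not suffice.
\end{abstract}

\section{Introduction}

This paper asks on which classes of linked structures ordinary induction proves every true statement about reachability.

Lev-Ami et al.~\cite{LIR} reason about paths with a first-order prover by adding a symbol $\tc f$ for the reflexive, transitive closure of a relation $f$. The new symbol is governed by an unfolding axiom $T_1$ and an induction scheme $\ind$. No recursively enumerable (r.e.) set of axioms is complete for all structures, or even for two unary functions. Their main completeness theorem is that $T_1$ plus $\ind$ is complete for words, and they conjecture the same for trees. The strongest later result that we know of is due to Gheerbrant and ten Cate~\cite{GtC}, who axiomatize monadic transitive-closure logic on finite sibling-ordered trees.

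Many data structures are neither words nor trees. Examples are cyclic lists, trees with linked leaves, and series-parallel graphs. These do have bounded width, but a decomposition witnessing this is not part of the structure. So there is no given tree along which a proof could proceed by induction. We show that none has to be given. Our results are the following.

\smallskip
\textbf{Trees.} $T_1$ plus $\ind$ is complete for rooted trees (Theorem~\ref{thm:trees}). This uses the language and the schemes of \cite{LIR} unchanged. The trees may be infinite and infinitely branching, and they may have several selectors, each with its own closure symbol.

\textbf{Bounded clique-width.} For each $k$ we write one sentence $B_k$. It holds in every structure of width at most $k$, and it forces the width to be $O(k)$. Here width is a version of rank-width, and it is bounded exactly when clique-width is. Our main result, Theorem~\ref{thm:main}, is that the two schemes prove every sentence of monadic transitive-closure logic that holds in all structures satisfying $B_k$. There is also a version for finite structures. Consequently every class of bounded clique-width defined by a sentence of this logic is finitely axiomatizable over the schemes.

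This theorem has two provisos. First, the schemes are applied to every definable binary relation, with parameters and nesting. Second, proofs may use an axiom $\Phi$ saying that an auxiliary relation $s$ enumerates the universe. One may think of $s$ as the order of memory addresses. It need not be related to the structure in any way, and the axiom is sound for sentences that do not mention it. We do not know whether $\Phi$ can be dropped.

\textbf{One function.} Nelson~\cite{Nelson} asked whether his reachability axioms for a function are complete, and \cite{LIR} showed that they are not. We obtain a complete system for one partial function with unary labels, under the same two provisos (Corollary~\ref{cor:func}).

\textbf{Limits.} If closure symbols are provided only for the given relations, then some class of enumerated structures of bounded tree-width has no finite axiomatization over the schemes (Proposition~\ref{prop:basic}). For definable subgraph-closed classes of finite labelled graphs, our axioms succeed whenever any r.e.\ axioms do (Corollary~\ref{cor:dich}).

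\smallskip
\textbf{Outline.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:axioms} presents the axioms and their first consequences. Section~\ref{sec:complete} proves the two completeness theorems. Section~\ref{sec:appl} gives the applications and the limits. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\emph{Syntax}: A \textbf{vocabulary} $\tau$ is a finite set of unary and binary relation symbols, at least one of them binary. A constant abbreviates a unary symbol together with the axiom that it holds at exactly one point. We use two first-order languages. The \textbf{basic language} adds to $\tau$ a binary symbol $\tc f$ for some or all of the binary symbols $f\in\tau$. The \textbf{full language} $L(\tau)$ is the least language that contains $\tau$ and has a relation symbol $\tc f(u,v,\bar z)$ for each of its own formulas $f(u,v,\bar z)$. It is countable. We usually suppress the parameters $\bar z$.

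\emph{Semantics}: A \textbf{TC model} interprets each $\tc f$ as the reflexive, transitive closure of $f$. We identify a $\tau$-structure with its unique expansion to a TC model. On TC models, $L(\tau)$ is monadic transitive-closure logic. In an arbitrary model, ``$b$ is reachable from $a$'' means $\tc f(a,b)$, whereas a \textbf{path} is always an actual finite path.

``Definable'' means definable with parameters. A \textbf{definable family} is a finite union of families $\{\{x:\theta(x,\bar p)\}:\delta(\bar p)\}$, where $\theta$ and $\delta$ are formulas. One can quantify over such a family in first-order logic. A set $X$ is \textbf{$f$-closed} if $u\in X$ and $f(u,v)$ imply $v\in X$.

\subsection{Setting}

The schemes of \cite{LIR} are the universal closures of
\begin{align*}
T_1[f]:\quad & \tc f(u,v)\leftrightarrow u=v\lor\exists w\,(f(u,w)\land \tc f(w,v)),\\
\ind[Z,P,f]:\quad & \forall w\,(Z(w)\to P(w))\land\forall uv\,(P(u)\land f(u,v)\to P(v))\\
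&\qquad\to\forall uw\,(Z(w)\land\tc f(w,u)\to P(u)),
\end{align*}
where the formulas $Z$ and $P$ may have parameters. We write $\Gamma$ for all instances in the basic language and $\Gamma^+$ for all instances in the full language. A set of axioms is \textbf{TC-complete wrt} $\Sigma$ if, together with $\Sigma$, it proves every sentence true in all TC models of $\Sigma$. This property passes from $\Sigma$ to every finite extension of $\Sigma$ in the same language.

We use the \textbf{omitting types theorem} in the following form \cite[Section 2.2]{CK}. Let $T$ be a consistent theory in a countable language, and let $p_0,p_1,\dots$ be sets of formulas, each set in finitely many variables. Suppose that for each $i$ and each formula $\psi$ in the variables of $p_i$ that is consistent with $T$, there is $\theta\in p_i$ such that $\psi\land\lnot\theta$ is consistent with $T$. Then $T$ has a model in which no tuple satisfies all of any $p_i$.

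\section{The Axioms}\label{sec:axioms}

\subsection{Consequences of Induction}

\begin{lemma}\label{lem:least}
A model satisfies $T_1[f]$ and all instances of $\ind$ for $f$ iff, for every $a$, the set $\tc f(a,\cdot)$ is the least definable $f$-closed set containing $a$. In that case $\tc f$ is reflexive and transitive and contains $f$. Moreover, every $b\ne a$ in $\tc f(a,\cdot)$ has an $f$-predecessor in $\tc f(a,\cdot)$.
\end{lemma}

\begin{proof}
Assume the schemes. By $T_1$, the relation $\tc f$ is reflexive and contains $f$, and each set $\{x:\lnot\tc f(x,c)\}$ is $f$-closed. Applying $\ind$ to this set gives transitivity. So $\tc f(a,\cdot)$ is closed, and it is least by $\ind$.

Conversely, leastness gives $\ind$. It also gives $T_1$, because the union of $\{a\}$ and the sets $\tc f(w,\cdot)$ with $f(a,w)$ is a definable closed subset of $\tc f(a,\cdot)$. For the last claim, note that $a$ together with the $f$-successors of the points of $\tc f(a,\cdot)$ forms a closed set.
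\end{proof}

In particular, formulas that define the same relation have the same closure, and closure is monotone in the relation. We use these facts without comment. Let $\func[f]$ say that no point has two $f$-successors.

\begin{lemma}\label{lem:simple}
Assume the schemes for $f$.
\begin{enumerate}
\item If $\func[f]$ holds, then of any two points reachable from a common point, one is reachable from the other.
\item Suppose that no point has two predecessors, that $a$ has none, and that every point is reachable from $a$. Then $f(u,v)$ implies $\lnot\tc f(v,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By $T_1$ and $\func[f]$, the set $\{z:\tc f(z,y)\lor\tc f(y,z)\}$ is closed. It contains every point from which $y$ is reachable.

(2) Let $Q$ be the set of points from which no predecessor of that point is reachable. Then $a\in Q$. Let $u\in Q$ and $f(u,v)$. If $v\notin Q$, then $\tc f(v,u)$. So either $u=v$ is its own predecessor, or $u$ has a predecessor that is reachable from $v$ and hence from $u$. Both contradict $u\in Q$. Thus $Q$ is closed and contains every point.
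\end{proof}

\subsection{Enumerations}

Let $s$ be a binary symbol. The axiom $\Phi$ says that $s$ is a partial injective function and that every point is $s$-reachable from some point $0$ that has no predecessor. The axiom $\Pfin$ adds that some point has no successor. These are variants of the device used in \cite{LIR} to express finiteness. In a TC model, $\Phi$ says that $s$ is the successor relation of an order of type at most $\omega$.

Write $x\le y$ for $\tc s(x,y)$. Call a set \textbf{bounded} if it lies in some $[0,t]=\{x:x\le t\}$.

\begin{lemma}\label{lem:order}
In a model of $\Gamma^+$ and $\Phi$ the following hold.
\begin{enumerate}
\item The relation $\le$ is a linear order with successor relation $s$.
\item For every $t$, every nonempty definable family has a member $A$ for which $A\cap[0,t]$ is minimal under inclusion.
\item Every nonempty definable set has a least element, and also a greatest element if it is bounded.
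\item If $\tc f(a,b)$, then for some $t$, the point $b$ is reachable from $a$ in the restriction of $f$ to $[0,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $s(x,x')$, then $x\le y$ iff $x=y$ or $x'\le y$. Also $x'\not\le x$ by Lemma~\ref{lem:simple}(2). This gives antisymmetry and shows that $x'$ is the immediate successor of $x$. Linearity is Lemma~\ref{lem:simple}(1).

(2) The claim is a first-order property of $t$, so we may use $\ind$. Let $I=\{x:x<t\}$ and choose a member whose trace on $I$ is minimal. This is trivial if $t=0$, and otherwise it is the induction hypothesis. Among the members with this trace choose one that omits $t$, if there is one. Its trace on $I\cup\{t\}$ is minimal.

(3) Apply (2) to the sets $[0,x]$, or to the sets $[x,t]$, where $x\le t$ ranges over the given set and $t$ is large enough.

(4) The set of points $b$ for which such a $t$ exists is definable, because $t$ can be a parameter of a closure symbol. It contains $a$. It is $f$-closed, because $t$ can be increased to cover one more edge.
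\end{proof}

\subsection{Balanced Cuts}

Let $E_1,\dots,E_e$ list the binary relations of $\tau$ and their converses, viewed as matrices over $\mathrm{GF}(2)$. The \textbf{rank} of a set $A$, with complement $\bar A$, is
\[\rho(A)=\sum_{i=1}^e \rk E_i[A,\bar A]\ \in\ \mathbb N\cup\{\infty\}.\]
Then $\rho(A)=\rho(\bar A)$ and $\rho(\{x\})\le e$. Moreover, $\rho$ is submodular:
\[\rho(A\cap B)+\rho(A\cup B)\le\rho(A)+\rho(B).\]
For finite structures this is the rank inequality used in \cite{OS}. The infinite case follows by passing to large finite substructures. In particular, $A\cap B$ and $A\setminus B$ have rank at most $\rho(A)+\rho(B)$.

A finite structure has \textbf{width} at most $k$ if its points are the leaves of a tree of degree at most $3$ in which each edge splits the leaves into two sets of rank at most $k$. The width of an infinite structure is the supremum over its finite substructures, and we use the same convention for clique-width. A class has bounded width iff it has bounded clique-width \cite{OS,KR}. This includes every class of graphs of bounded tree-width \cite{CO}.

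Fix $k\ge1$ and put $r=3ke$. A set $Z$ \textbf{balances} a set $X$ of $3k+1$ points if $\rho(Z)\le k$ and $k<|X\cap Z|\le 2k$. A structure is \textbf{$k$-balanced} if every set of $3k+1$ points is balanced by some $Z$. The next lemma is the basic step in the approximation algorithm of Oum and Seymour \cite{OS}.

\begin{lemma}\label{lem:OS}
If $r<\rho(A)<\infty$, then there is a set $X$ of $3k+1$ points such that, for every $Z$ that balances $X$, both $A\cap Z$ and $A\setminus Z$ have smaller rank than $A$.
\end{lemma}

\begin{proof}
Some $E_i[A,\bar A]$ has $3k+1$ independent columns. Let $X\subseteq\bar A$ index them. The columns in $X\setminus Z$ remain independent in the matrix for $A\cup Z$, so $\rho(A\cup Z)>k\ge\rho(Z)$. Submodularity gives $\rho(A\cap Z)<\rho(A)$. The same argument applies to $\bar Z$.
\end{proof}

\begin{proposition}\label{prop:sandwich}
A structure of width at most $k$ is $k$-balanced. A $k$-balanced structure has width at most $r+e$.
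\end{proposition}

\begin{proof}
Let $|X|=3k+1$ in a finite structure of width at most $k$. If no edge of the tree balances $X$, orient each edge towards the side with more than $2k$ points of $X$. Some node is a sink. It is not a leaf, so it has at most three branches, each with at most $k$ points of $X$. This is impossible.

For an infinite structure $M$ and a finite $G\supseteq X$, consider the sets $Z$ such that $Z\cap G$ balances $X$ within $G$. They form a nonempty closed subset of $2^M$, which shrinks as $G$ grows. By compactness some $Z$ works for all $G$, and it balances $X$.

For the second claim, substructures of a $k$-balanced structure are $k$-balanced, so we may assume finiteness. A set with at least two points and rank at most $r+e$ can be divided into two nonempty sets of rank at most $r+e$: split off one point if its rank is at most $r$, and use Lemma~\ref{lem:OS} otherwise. Iterating, starting from the universe, yields the tree.
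\end{proof}

We now express balance by reachability. The idea that the sets of small rank are the closed sets of a definable directed graph comes from \cite{lowrank}.

A \textbf{pivot} $p$ consists of tuples $\bar a_i,\bar b_i$ of a common length $d_i\geq 0$, for $1\le i\le e$, such that each $E_i[\bar a_i,\bar b_i]$ is invertible. Its size is $|p|=\sum_i d_i$. Let $D_p(x,y)$ hold iff for some $i$,
\[E_i(x,y)\ \ne\ E_i[x,\bar b_i]\;E_i[\bar a_i,\bar b_i]^{-1}\;E_i[\bar a_i,y].\]
For fixed lengths this is a quantifier-free formula in $x,y,p$. Let $R_p(x)$ be the set of points that are $D_p$-reachable from $x$.

\begin{lemma}\label{lem:pivot}
A set $Z$ has rank at most $d$ iff it is $D_p$-closed for some pivot with $|p|\le d$.
\end{lemma}

\begin{proof}
If $Z$ is $D_p$-closed, then $E_i[Z,\bar Z]$ is given by the product above, so it has rank at most $d_i$. Conversely, choose an invertible submatrix of maximum size in each $E_i[Z,\bar Z]$. Bordering it by a row $x\in Z$ and a column $y\notin Z$ gives a singular matrix. Hence $E_i(x,y)$ equals the product.
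\end{proof}

The \textbf{balance axiom} $B_k$ is the following sentence of $L(\tau)$:
\begin{quote}
For all distinct $x_0,\dots,x_{3k}$ there are a pivot $p$ with $|p|\le k$ and a set $I$ of indices with $k<|I|\le2k$ such that $x_j\notin R_p(x_i)$ whenever $i\in I$ and $j\notin I$.
\end{quote}
The choices of $I$ and of the lengths $d_i$ are finite disjunctions. Call a union of at most $2k$ sets $R_p(x)$, for a single pivot with $|p|\le k$, a \textbf{generated cut}. The generated cuts form a definable family. Lemmas~\ref{lem:least} and~\ref{lem:pivot} give the following facts.
\begin{itemize}
\item A TC model satisfies $B_k$ iff it is $k$-balanced.
\item In a model of $\Gamma^+$ and $B_k$, every set of $3k+1$ points is balanced by a generated cut.
\item A model of $\Gamma^+$ satisfies $B_k$ if every set of $3k+1$ points is balanced by some definable set.
\end{itemize}

\section{On TC-Completeness}\label{sec:complete}

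Both proofs have the same plan. Given a model of the axioms and a reachability claim in it, we build another model that agrees with the first on formulas of bounded complexity and in which the claim has a finite witness. The omitting types theorem then provides witnesses for all claims at once.

\subsection{TC-Completeness for Trees}

In this subsection we work in the basic language. The vocabulary has a constant $\rt$, a binary symbol $\dn$, and any other unary and binary symbols. We assume that $\tc\dn$ is present. Let $\Atree$ be the conjunction of these statements, where a parent is a $\dn$-predecessor:
\begin{enumerate}
\item[(A1)] The root has no parent, and no node has two parents.
\item[(A2)] $\forall x\ \tc\dn(\rt,x)$.
\item[(A3)] $\forall uv\ (f(u,v)\to\dn(u,v))$, for each binary $f\in\tau$.
\end{enumerate}
The TC models of $\Atree$ are the labelled rooted trees in which every node has finite depth.

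\begin{theorem}\label{thm:trees}
$\Gamma$ is TC-complete wrt $\Atree$.
\end{theorem}

Finitely many further axioms may be added, for example that the selectors are functional and that their union is $\dn$. The word axioms of \cite{LIR} are such an extension, so the theorem contains the one proved there.

Call a model of $\Gamma\cup\{\Atree\}$ a \textbf{weak tree}. Write $\equiv_n$ for agreement on formulas of quantifier rank at most $n$, with $\rt$ counted as a constant.

Let $C$ and $D$ be weak trees, let $c\in C$, and let $d$ be the root of $D$. Let $S$ be a set of binary symbols of $\tau$ that contains $\dn$. The structure $C\cdot_{c,S}D$ is the disjoint union, rooted at the root of $C$, with the following additions for each $f\in S$. We add the edge $(c,d)$ to $f$. If $\tc f$ is present, we add to it all $(x,y)\in C\times D$ with $\tc f(x,c)$ and $\tc f(d,y)$.

\begin{lemma}\label{lem:glue}
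\begin{enumerate}
\item $C\cdot_{c,S}D$ is a weak tree. If $(C,c)\equiv_n(C',c')$ and $y\in D$, then $(C\cdot_{c,S}D,y)\equiv_n(C'\cdot_{c',S}D,y)$.
\item Let $v$ have parent $u$ in a weak tree $M$, and let $M_v=\tc\dn(v,\cdot)$. Then the induced structures $M\setminus M_v$ and $M_v$, the latter rooted at $v$, are weak trees. Moreover $M=(M\setminus M_v)\cdot_{u,S}M_v$, where $S=\{f:f(u,v)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The structure is defined without quantifiers from the disjoint union of $(C,c)$ and $(D,d)$. The Feferman--Vaught theorem for disjoint unions \cite{FV} gives the claim about $\equiv_n$. It also shows that every definable set meets $C$ and $D$ in sets definable in those structures. So a definable $f$-closed set is closed under $\tc f$ within each part, and along the new edge if $f\in S$. Hence it is closed under the new $\tc f$. Each set $\tc f(a,\cdot)$ is $f$-closed, so Lemma~\ref{lem:least} gives $\Gamma$. The tree axioms are immediate.

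(2) By Lemma~\ref{lem:simple}(2), $u\notin M_v$. By Lemma~\ref{lem:least}, every node of $M_v$ other than $v$ has its parent in $M_v$. So the root lies outside $M_v$, and $(u,v)$ is the only edge between the two parts. An $f$-closed subset of $M_v$ is $f$-closed in $M$. An $f$-closed subset of $M\setminus M_v$ becomes $f$-closed in $M$ when $M_v$ is added. Thus both parts satisfy $\Gamma$, by Lemma~\ref{lem:least}, and they are weak trees.

The closure relation of the glued structure is definable in $M$, and it is contained in $\tc f$ by transitivity. It assigns to each point an $f$-closed set containing that point. By leastness it equals $\tc f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Fix a weak tree $M$ and a number $n$. Call a node $v$ \emph{good} if it is the root, or if it has parent $u$ and $(M\setminus M_v,u)\equiv_n(C,c)$ for some weak tree $C$ and some $c$ of finite depth. There are finitely many $\equiv_n$-classes, and each is defined by a formula. So the good nodes form a definable set.

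Let $w$ be a child of a good node $v$. If $v$ is the root, then $w$ is good because $v$ has depth $0$. Otherwise, Lemma~\ref{lem:glue}(2), applied to the weak tree $M\setminus M_w$, gives
\[M\setminus M_w=(M\setminus M_v)\cdot_{u,S}(M_v\setminus M_w).\]
Replacing $(M\setminus M_v,u)$ by $(C,c)$ puts $v$ at finite depth. So $w$ is good, by Lemma~\ref{lem:glue}(1). By $\ind$ every node is good. One more use of the lemma shows that for every $a\in M$, we have $(M,a)\equiv_n(N,a')$ for some weak tree $N$ and some $a'$ of finite depth.

Now suppose that $T=\Gamma\cup\{\Atree,\lnot\phi\}$ is consistent. Let $p(x)$ say, for each $\ell\in\mathbb N$, that $x$ does not have depth $\ell$. Let $\psi(x)$ be consistent with $T$, and take $n$ at least the quantifier ranks of $\phi$ and $\psi$. By the previous paragraph, $\psi$ holds at a node of finite depth in some model of $T$. So $T$ has a model that omits $p$.

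In that model, suppose $\tc f(a,b)$ with $a\ne b$. By Lemma~\ref{lem:least} and (A3), the parent $b'$ of $b$ satisfies $f(b',b)$ and $\tc f(a,b')$. Induction on the depth of $b$ gives an $f$-path from $a$ to $b$. We have found a TC model of $\Atree\land\lnot\phi$.
\end{proof}

\subsection{TC-Completeness for Bounded Width}

From now on $\Gamma^+$ is taken in the language $L(\tau\cup\{s\})$. Rank, width and $B_k$ refer to $\tau$ alone.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and let $\phi$ be a sentence of $L(\tau)$.
\begin{enumerate}
\item If $s\notin\tau$, then $\Gamma^+\cup\{\Phi,B_k\}\vdash\phi$ iff $\phi$ holds in every $k$-balanced $\tau$-structure.
\item If $s\notin\tau$, then $\Gamma^+\cup\{\Pfin,B_k\}\vdash\phi$ iff $\phi$ holds in every finite $k$-balanced $\tau$-structure.
\item If $s\in\tau$, then $\Gamma^+$ is TC-complete wrt $\Phi\land B_k$.
\end{enumerate}
\end{theorem}

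Part (3) concerns finite words and $\omega$-words with arbitrary additional relations, subject only to $B_k$. In parts (1) and (2) there is no bound on the width of the structure together with $s$. Applying these two parts to $\Sigma\to\phi$, and using Proposition~\ref{prop:sandwich}, we obtain:

\begin{corollary}\label{cor:main}
Let $s\notin\tau$, and let $\Sigma$ be a sentence of $L(\tau)$ whose TC models have bounded clique-width. For all large $k$, the sentences of $L(\tau)$ provable from $\Gamma^+\cup\{\Sigma,\Phi,B_k\}$ are exactly those true in all TC models of $\Sigma$. The same holds for finite TC models, with $\Pfin$ in place of $\Phi$.
\end{corollary}

Until the proof of the theorem, fix a model $M$ of $\Gamma^+\cup\{\Phi,B_k\}$. ``Definable'' means definable in $M$, so it may involve $s$.

We first need a substitute for a decomposition tree. Iterating Lemma~\ref{lem:OS} does not provide one, because the formulas defining the pieces grow at each round. The next lemma keeps all pieces in one definable family.

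\begin{lemma}\label{lem:family}
There is a definable family $\mathcal P$ of nonempty sets of rank at most $3r$ such that $M\in\mathcal P$ and, whenever $x\in A\in\mathcal P$, the set $A\setminus\{x\}$ is a disjoint union of finitely many members of $\mathcal P$.
\end{lemma}

\begin{proof}
All pivots in this proof have size at most $r$. For a pivot $p$, write $x\prec_p y$ if $R_p(x)\ne R_p(y)$ and the $\le$-least element of their symmetric difference lies in $R_p(y)$. That element exists by Lemma~\ref{lem:order}(3). This lexicographic comparison linearly orders the classes of the equivalence $R_p(x)=R_p(y)$. We call these classes the \emph{$p$-cells}. A \emph{$p$-interval} is a set $\{z:y\prec_p z\prec_p y'\}$, where either bound or both may be absent.

If $D_p(x,y)$, then $R_p(y)\subseteq R_p(x)$, so $y$ is not above $x$ in $\prec_p$. Hence every downward closed union of $p$-cells is $D_p$-closed and has rank at most $r$. Cells and intervals are differences of two such sets, so they have rank at most $2r$. Also, a definable $D_p$-closed set contains $R_p(x)$ whenever it contains $x$. It is therefore a union of $p$-cells.

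A \emph{fragment} is $M$, or a set of the form
\[(C\setminus\{x\})\cap Z_1\cap\dots\cap Z_h,\qquad 0\le h\le r+e,\]
where $C$ is a cell for some pivot and each $Z_i$ is a generated cut or the complement of one. Let $\mathcal P$ consist of
\begin{itemize}
\item all cells, for all pivots, and
\item all nonempty sets $W\cap I$ where, for some pivot $p$, the set $W$ is a $D_p$-closed fragment and $I$ is a $p$-interval.
\end{itemize}
This is a definable family, and its members have rank at most $3r$. By Lemma~\ref{lem:pivot}, it contains every nonempty fragment of rank at most $r$, since we may take $I=M$. In particular it contains $M$.

Let $x$ belong to a cell $C$. Then $\rho(C\setminus\{x\})\le2r+e$. By Lemma~\ref{lem:OS} and $B_k$, any set of finite rank above $r$ is divided by a generated cut into two sets of smaller rank. After at most $r+e$ rounds, $C\setminus\{x\}$ is thus partitioned into finitely many fragments of rank at most $r$. The nonempty ones lie in $\mathcal P$.

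Finally, let $x\in W\cap I$, with pivot $p$, and let $C$ be the $p$-cell of $x$. Then $C\subseteq W\cap I$. The set $I\setminus C$ is the disjoint union of two $p$-intervals $I_1$ and $I_2$. So $(W\cap I)\setminus\{x\}$ is the disjoint union of $W\cap I_1$, $W\cap I_2$ and $C\setminus\{x\}$, and the last set has just been partitioned.
\end{proof}

We build new models from finitely many copies of parts of $M$. A relation on $M\times\{1,\dots,j\}$ is called definable if it becomes definable in $M$ whenever the layer of each argument is fixed. An \textbf{internal structure} is a structure, for any vocabulary, whose universe is a definable subset of some $M\times\{1,\dots,j\}$ and whose relations are definable. A finite disjoint union of internal structures is internal, after renumbering the layers.

\begin{lemma}\label{lem:internal}
Every internal structure expands to a model of the two schemes in its full language, in which each $\tc f(a,\cdot)$ is the least definable $f$-closed set containing $a$. If $s$ is not in its vocabulary, it can first be expanded by a definable relation $s$ so that $\Phi$ holds as well.
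\end{lemma}

\begin{proof}
Let $f$ be a definable relation on $M\times\{1,\dots,j\}$. We eliminate the layers one at a time, as in Kleene's algorithm. Let $g_0$ be the union of $f$ and equality. Given $g_{i-1}$, let $c_i$ be the closure, taken in $M$, of its restriction to layer $i$. Writing composition as juxtaposition, put
\[g_i=g_{i-1}\cup g_{i-1}\,c_i\,g_{i-1}.\]
These relations are definable, uniformly in the parameters of $f$. By $\ind$, a definable $f$-closed set is $g_i$-closed for every $i$.

We claim that $g_i(x,y)$ and $g_i(y,z)$ imply $g_i(x,z)$ if $y$ lies in one of the first $i$ layers. Any $g_{i-1}$-step with both ends in layer $i$ is absorbed by $c_i$, which is reflexive and transitive. This proves the claim when $y$ is in layer $i$. When $y$ is in an earlier layer, the two $g_{i-1}$-steps that meet at $y$ merge into one, by induction on $i$, and we then absorb as before. So $g_j$ is transitive, and $g_j(a,\cdot)$ is the least definable $f$-closed set containing $a$.

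Interpret the closure symbols in this way, by induction on formulas. Every set definable in the expansion is definable in $M$. So Lemma~\ref{lem:least} gives the schemes.

For the last claim, order the universe lexicographically, first by $\le$ and then by layer. By Lemma~\ref{lem:order}(3), every nonempty definable set has a least element, and a greatest one if it has an upper bound. Let $s$ be the successor relation of this order. If some point were not reachable from the least point, the least such point would have an immediate predecessor, which would be reachable. This is impossible, so $\Phi$ holds.
\end{proof}

We always give internal structures this expansion. For $M$ itself it agrees with the given interpretation, since least sets are unique. For a structure on a subset of $M$, it is obtained by relativizing formulas. So the truth of a sentence in such a structure is a definable condition on the parameters that define the structure.

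To measure formulas, we use the abbreviation
\[\Path(\alpha,f,\beta)\ \equiv\ \exists uv\,\bigl(\alpha(u)\land\tc f(u,v)\land\beta(v)\bigr),\]
where $\alpha$, $f$ and $\beta$ may have parameters. Existential quantifiers and closure symbols can both be expressed by $\Path$. So, under the schemes, every formula is equivalent to one built from equality, the symbols of the vocabulary, \emph{true} and \emph{false} by Boolean connectives and $\Path$. Its \textbf{depth} is the nesting depth of $\Path$.

For a fixed vocabulary and fixed free variables, there are finitely many formulas of depth at most $n$ up to equivalence, by induction on $n$. The \textbf{$n$-type} of a tuple is the set of those that it satisfies. It is described by a single formula of depth at most $n$. Two structures are \textbf{$n$-equivalent} if the empty tuple has the same $n$-type in both. The next lemma is a version of the composition theorem of \cite{GtC}.

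\begin{lemma}\label{lem:comp}
Let $N$ be the disjoint union of internal structures $N_1,\dots,N_m$, with a unary symbol for each part. The $n$-type of a tuple $\bar a$ in $N$ depends only on which entries lie in which part and on the $n$-types of the subtuples $\bar a_i$ in the structures $N_i$.
\end{lemma}

\begin{proof}
The case $n=0$ is clear. For the step, consider $\Path(\alpha,f,\beta)$, where $\alpha,f,\beta$ have depth at most $n$ and parameters $\bar a$. Fix the $(n+1)$-types of the $\bar a_i$.

The \emph{sort} of $x\in N_i$ consists of $i$ and the $n$-type of $\bar a_ix$ in $N_i$. By the induction hypothesis, the truth values of $\alpha(x)$ and $\beta(x)$ depend only on the sort of $x$. For $x,y$ in different parts, $f(x,y)$ depends only on their sorts. Within $N_i$, the relation $f$ is defined by a formula $f_i(\bar a_i,x,y)$ of depth at most $n$, which depends only on the fixed types.

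A \emph{link} is a pair $(\sigma,\sigma')$ of sorts of the same part $N_i$ such that $N_i\models\Path(\sigma,f_i,\sigma')$. The fixed types determine the links. A \emph{chain} is a finite sequence of links $(\sigma_1,\sigma_1'),\dots,(\sigma_\ell,\sigma'_\ell)$ such that $\alpha$ holds on $\sigma_1$, consecutive links belong to different parts, and $f$ holds from each $\sigma_h'$ to $\sigma_{h+1}$. It suffices to show that $\Path(\alpha,f,\beta)$ holds iff some chain ends with a sort $\sigma'_\ell$ on which $\beta$ holds.

Given such a chain, choose witnesses for its links. Consecutive witnesses are joined by $f$-edges, and reachability in a part implies reachability in $N$. Transitivity gives $\Path(\alpha,f,\beta)$.

Conversely, let $S$ be the set of sorts that occur as the first component of the last link of a chain. Let $X$ be the set of points that are reachable, within their own part, from a point whose sort is in $S$. Since $S$ is finite, $X$ is definable. The sort of each point of $X$ ends a chain, as we see by changing the second component of the last link. For each realized sort $\sigma$, the pair $(\sigma,\sigma)$ is a link. So $X$ contains every point satisfying $\alpha$, and $X$ is closed under $f$-edges between parts. It is also closed under $f$-edges within a part. Hence, if $\Path(\alpha,f,\beta)$ holds, $X$ contains a point satisfying $\beta$, and we have the required chain.
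\end{proof}

We can now make any bounded set finite.

\begin{lemma}\label{lem:finite}
Let $Y=[0,t]$, and regard $(M,Y)$ as a structure for the vocabulary $\tau\cup\{Y\}$. For each $n$, it is $n$-equivalent to an internal structure in which $Y$ is finite.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be as in Lemma~\ref{lem:family}. For $A\in\mathcal P$, say that two points of $A$ are \emph{twins} if they have the same row in every $E_i[A,\bar A]$. Since $\rho(A)\le3r$, there are at most $2^{3r}$ twin classes. Number them in the order of their $\le$-least elements. Let $A^\sharp$ be the substructure of $(M,Y)$ on $A$, with $2^{3r}$ additional unary symbols, called colors, for these classes. It is definable uniformly in the parameters of $A$.

Call $A$ \emph{good} if $A^\sharp$ is $n$-equivalent to an internal structure in which $Y$ is finite. This depends only on the $n$-equivalence class of $A^\sharp$, and there are finitely many classes. So the bad members of $\mathcal P$ form a definable family. Suppose that it is nonempty. By Lemma~\ref{lem:order}(2), choose a bad $A$ with $A\cap Y$ minimal.

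The set $A\cap Y$ is nonempty, since otherwise $A^\sharp$ itself would show that $A$ is good. Take $x\in A\cap Y$ and write
\[A=\{x\}\sqcup A_1\sqcup\dots\sqcup A_m,\qquad A_i\in\mathcal P.\]
Each $A_i\cap Y$ is a proper subset of $A\cap Y$, so each $A_i$ is good. Let $N_i$ witness this.

For points in different parts of this partition, every relation of $\tau$ is determined by their parts and their colors in those parts. Indeed, we can replace first one point and then the other by a twin. Twins in a part are also twins in $A$, so the color of a point in $A^\sharp$ is determined by its part and its color there. Thus $A^\sharp$ is obtained by quantifier-free definitions from the disjoint union of $\{x\},A_1^\sharp,\dots,A_m^\sharp$.

Apply the same definitions to the disjoint union of $\{x\},N_1,\dots,N_m$. The result is an internal structure in which $Y$ is finite. Substituting quantifier-free definitions does not increase depth, so by Lemma~\ref{lem:comp} this structure is $n$-equivalent to $A^\sharp$. This contradicts the choice of $A$. Hence every member of $\mathcal P$ is good, including $M$. Forget the colors.
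\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For soundness, every TC model has a countable elementary substructure. This is again a TC model, because a path of any given length is described by a formula. A countable structure can be expanded by an enumeration $s$, and a finite one by an enumeration satisfying $\Pfin$.

For completeness in (1), put $\chi=B_k\land\lnot\phi$. In (3), put $\chi=\Phi\land B_k\land\lnot\phi$. Suppose that $T_0=\Gamma^+\cup\{\Phi,\chi\}$ is consistent, and let $T$ be the set of its consequences in $L(\tau)$. For each formula $f(u,v,\bar z)$ of $L(\tau)$, let
\[p_f=\{\tc f(u,v,\bar z)\}\cup\{\lnot f^\ell(u,v,\bar z):\ell\in\mathbb N\},\]
where $f^\ell$ says that there is an $f$-path of length $\ell$. A model of $T$ that omits every $p_f$ is a TC model of $\chi$. So it remains to check the hypothesis of the omitting types theorem.

Let $\psi(u,v,\bar z)$ be consistent with $T$. Then $\psi(a,b,\bar c)$ holds in some model $M$ of $T_0$. If $\tc f(a,b,\bar c)$ fails, we are done. Otherwise let $f^Y$ be the formula $f\land Y(u)\land Y(v)$. By Lemma~\ref{lem:order}(4) there is $Y=[0,t]$ such that $(M,Y)$ satisfies
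\[\chi\ \land\ \exists uv\bar z\,\bigl(\psi(u,v,\bar z)\land\tc{(f^Y)}(u,v,\bar z)\bigr).\]
By Lemma~\ref{lem:finite}, this sentence also holds in an internal structure $N$ in which $Y$ is finite.

Take witnesses $u,v,\bar z$ in $N$. The endpoints of the $f^Y$-paths from $u$ form a finite set. It is therefore definable, and it is $f^Y$-closed. So it contains $v$, and $\psi\land f^\ell$ holds in $N$ for some $\ell$. By Lemma~\ref{lem:internal}, $N$ is a model of $T_0$: in case (1) we first add an enumeration, and in case (3) the axiom $\Phi$ is part of $\chi$. Hence $\psi\land f^\ell$ is consistent with $T$, as required.

For (2), let $M$ be a model of $\Gamma^+\cup\{\Pfin,B_k,\lnot\phi\}$. It has a greatest element, so we can take $Y=M$. By Lemma~\ref{lem:finite}, the sentence $B_k\land\lnot\phi\land\forall x\,Y(x)$ holds in a finite internal structure. All subsets of that structure are definable, so it is a TC model.
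\end{proof}

\section{Applicability of the Axioms}\label{sec:appl}

\subsection{Trees and Function Graphs}

For some classes the balance axiom follows from the usual description of the class, and so it need not be added. In this subsection $s\notin\tau$.

\begin{corollary}\label{cor:func}
Let $\Sigma$ be $\Atree$, or let $\Sigma$ be $\func[f]$ in a vocabulary whose only binary symbol is $f$. Then $\Gamma^+\cup\{\Phi,\Sigma\}$ proves exactly the sentences of $L(\tau)$ that hold in all TC models of $\Sigma$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(1), it suffices to derive some $B_k$. Take a model of $\Gamma^+\cup\{\Sigma\}$ with $3k+1$ marked points. We find a definable set that balances them. We use the following observation. Given disjoint sets that each contain at most $k$ marked points and together contain more than $k$, we can add them one at a time until their union contains between $k+1$ and $2k$ marked points.

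A rooted tree with $m>k$ marked nodes has a node $w$ whose subtree contains more than $k$ of them, while the subtree of each child of $w$ contains at most $k$. The subtree of $w$ is partitioned by $\{w\}$ and the subtrees of the children. For fixed $m$ and $k$ these statements are first-order. By Theorem~\ref{thm:trees} they hold in weak trees. So in a weak tree, some finite union $Z$ of these parts contains between $k+1$ and $2k$ marked nodes. By Lemma~\ref{lem:glue}(2), every tree edge between $Z$ and its complement is incident with $w$. Then $\rho(Z)\le e$, which proves $B_e$ from $\Atree$.

For $\func[f]$ take $k=4$, and let $U_c=\{x:\tc f(x,c)\}$. Suppose first that some $U_c$ contains more than $k$ marked points. On $U_c$ define $\dn(u,v)$ as $f(v,u)\land v\ne c$. The points that are not $\dn$-reachable from $c$ form an $f$-closed set that omits $c$. So this set misses $U_c$, and $U_c$ is a weak tree with root $c$. Every $f$-edge that meets $U_c$ is a reversed tree edge or starts at $c$. Choose $w$ and $Z$ in this tree as above. Every $f$-edge between $Z$ and its complement is incident with $w$ or $c$. Each of the two matrices then has rank at most $2$, so $\rho(Z)\le4$.

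Otherwise, put $x\approx y$ if $x$ and $y$ lie in a common $U_c$. By Lemma~\ref{lem:simple}(1), this is an equivalence relation, and any finitely many equivalent points lie in a common $U_c$. So each class contains at most $k$ marked points. No edge joins two classes. Hence a finite union of classes, which has rank $0$, balances the marked points.
\end{proof}

Nelson's ternary predicate is the closure of $f(u,v)\land u\ne x$, with parameter $x$. So the corollary covers all first-order statements about one function and this predicate, including statements about cyclic and shared lists. For two functions there is no r.e.\ complete system \cite{LIR}.

\subsection{Limits of the Method}

We first show that Corollary~\ref{cor:main} fails in the basic language, even when the structures are already enumerated.

\begin{proposition}\label{prop:basic}
There is a sentence $\Sigma_0$ in the basic language over $\{s,f,U\}$, with closure symbols $\tc s$ and $\tc f$, such that:
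\begin{enumerate}
\item $\Sigma_0$ implies $\Pfin$, and its TC models have bounded tree-width.
\item $\Gamma$ is not TC-complete wrt any sentence $\Sigma$ of this language that has the same TC models as $\Sigma_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\sigma$ be $s$ extended by mapping the last point to the first. The sentence $\Sigma_0$ asserts $\Pfin$ and the following:
\begin{itemize}
\item If $U(x)$ then $\lnot U(\sigma x)$.
\item $f$ is the function $\sigma^3\circ\pi$, where $\pi$ exchanges $x$ and $\sigma x$ for each $x\in U$.
\item $\tc f$ holds for all pairs.
\end{itemize}
The TC models lie within the fourth power of a cycle, so they have bounded tree-width. In a TC model, both $f$ and $\sigma$ are single cycles through the universe. Comparing signs shows that $|U|$ is even.

For $g\ge2$, let $W_{h,g}$ be the word $0^{3g}(10^{3g-1})^h0$, where $U$ marks the ones. Define $f$ as above, and interpret $\tc f$ as the set of all pairs. Number the positions from $0$. As $f$ runs along the word, it preserves positions modulo $3$, except that it exchanges residues $0$ and $1$ at each mark. The length is $1$ modulo $3$, so wrapping around shifts the residues cyclically. For even $h$, therefore, $f$ is a single cycle and $W_{h,g}$ is a TC model of $\Sigma_0$.

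Let $\Sigma$ be as in (2). All relations of $W_{h,g}$ are first-order definable from the order and $U$, by formulas independent of $h$ and $g$. First-order formulas of a fixed quantifier rank cannot distinguish $uv^hw$ from $uv^{h+1}w$ once $h$ is large, where the threshold does not depend on the words $u,v,w$. So we can fix an odd $h$ such that $W_{h,g}\models\Sigma$ for all $g\ge2$.

Each $W_{h,g}$ satisfies the schemes for $s$ and the axiom $T_1[f]$. Consider an instance of $\ind$ for $f$, with induction formula $P(x,\bar z)$. If $g$ is large, then for every $\bar z$ there are three consecutive positions far from the marks, the ends and $\bar z$. By the same fact about words, $P$ has the same value at all three. Every cycle of $f$ visits one of them, because $f$ moves forward by at most $4$, and by exactly $3$ near these positions. An $f$-closed set is a union of cycles. So if $P$ defines an $f$-closed set, that set is empty or everything, and the instance holds.

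By compactness, $\Gamma\cup\{\Sigma,\ |U|=h\}$ is consistent. But $|U|\ne h$ holds in every TC model of $\Sigma$.
\end{proof}

Next, for subgraph-closed classes, the bound on width cannot be avoided by any choice of axioms. The negative part is Seese's grid argument \cite{Seese}, with reachability in place of set quantifiers. A \emph{labelled} graph carries arbitrary interpretations of a fixed, sufficiently large, finite set of unary symbols.

\begin{corollary}\label{cor:dich}
Let $\mathcal K$ be a class of finite undirected graphs that is closed under subgraphs and is defined, among finite structures, by a sentence $\Sigma$ of the full language. Let $\Theta$ be the set of sentences of the full language true in all labelled members of $\mathcal K$. The following are equivalent:
\begin{enumerate}
\item $\mathcal K$ has bounded tree-width.
\item For some $k$, the set $\Theta$ consists of the sentences without $s$ that are provable from $\Gamma^+\cup\{\Sigma,\Pfin,B_k\}$.
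\item $\Theta$ is r.e.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:main} shows that (1) implies (2), and (2) clearly implies (3). Suppose that (1) fails. By the grid theorem \cite{RS}, every square grid is a minor of a member of $\mathcal K$. By closure under subgraphs, $\mathcal K$ then contains, for each $m$, a graph partitioned into connected sets $V_{ij}$, $0\le i,j<m$, such that two different sets are joined by an edge iff they are adjacent in the grid. Label $V_{ij}$ by $(i\bmod3,\,j\bmod3)$.

In any labelled graph, call a connected component of the vertices with a given residue label a \emph{block}. Relate two blocks by $H$ or $V$ if they are joined by an edge along which the label increases by $(1,0)$ or $(0,1)$ modulo $3$, respectively. These notions are definable with closure symbols. So a sentence can say that $H$ and $V$ are partial functions, that $HV$ and $VH$ are defined and equal wherever both $H$ and $V$ are defined, and that the $H$-path and the $V$-path from a corner block both end. These two paths then span a finite rectangle of blocks.

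Using further labels, local constraints, and constraints along the four border paths, we can also say that the rectangle is the table of a halting computation of a fixed universal machine on a given input. The resulting sentence holds in some labelled member of $\mathcal K$ iff the machine halts on that input. So non-halting reduces to membership in $\Theta$, and (3) fails.
\end{proof}

\section{Related Work}\label{sec:related}

\textbf{Definable Induction on Orders and Trees.}
The method of showing by induction that a nonstandard model is $n$-equivalent to a standard one is due to Doets \cite{Doets}, who applied it to labelled orders and trees. Backofen, Rogers and Vijay-Shanker \cite{BRV} axiomatized the first-order theory of finite ordered trees, and Goranko and Kellerman \cite{GK} treated further classes of trees. Theorem~\ref{thm:trees} adapts Doets's method to the schemes of \cite{LIR}. For stronger logics, Siefkes \cite{Siefkes} axiomatized the weak monadic theory of the full binary tree.

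The work closest to Theorem~\ref{thm:main} is that of Gheerbrant and ten Cate \cite{GtC}. They give complete axioms for monadic transitive-closure logic, monadic fixed-point logic and monadic second-order logic on finite sibling-ordered trees, using composition theorems for nonstandard models. Their axioms need no auxiliary enumeration, but the tree is part of the structure. For transitive-closure logic, Theorem~\ref{thm:main} passes from that class to bounded clique-width and to infinite structures, with no decomposition given.

\textbf{Width and Definability.}
Cut rank and the splitting argument of Lemma~\ref{lem:OS} are due to Oum and Seymour \cite{OS}. Kant\'e and Rao \cite{KR} extended rank-width to directed and edge-coloured graphs. Boja\'nczyk, Pilipczuk, Przybyszewski, Soko{\l}owski and Stamoulis \cite{lowrank} showed that, on finite undirected graphs, quantification over sets of bounded rank can be replaced by reachability in definable directed graphs. Our pivots and cells follow their idea. Siebertz \cite{Siebertz} recently obtained decompositions of graphs of bounded clique-width that are definable in monadic second-order logic. Those are results about expressive power in actual graphs. We need the family of Lemma~\ref{lem:family} to exist in every model of the axioms, without set quantifiers, and we never construct a single decomposition tree.

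\textbf{Axioms for Linked Lists.}
Nelson \cite{Nelson} and Lahiri and Qadeer \cite{LQ} give first-order axioms for reachability in lists that are designed for automatic provers. Our results concern what is provable in principle. They give no bound on the length of proofs and no method for choosing instances of $\ind$.

\section{Conclusion}\label{sec:concl}

Unfolding and induction are complete for rooted trees. When they are applied to all definable relations, with an enumeration and one balance axiom, they are complete for every definable class of bounded clique-width. The following questions remain open.
\begin{itemize}
\item Can $\Phi$ be dropped from Theorem~\ref{thm:main}(1)? We use it to order cells and colors, and to confine a reachability claim to a bounded set.
\item The axiom $B_k$ determines width only up to a constant factor. Is the class of structures of width at most $k$ itself finitely axiomatizable over $\Gamma^+$ and $\Phi$?
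\item Which closure symbols does a given proof need? Proposition~\ref{prop:basic} shows only that those of the given relations may not be enough.
\end{itemize}

\end{document}
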